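# $\mathcal L_1$ Adaptive Optimization with Rough Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rough the streaming data of a time-varying (TV) convex problem can be before fast adaptation stops working in the $\mathcal L_1$ adaptive optimizer ($\mathcal L_1$-AO) of Kim and Hovakimyan. Let $\delta$ be the sampling period plus the inverse filter bandwidth. For $\alpha$-Hölder data with $\alpha>1/2$, the gradient stays within $O(\delta^{2\alpha-1})$ of its ideal trajectory, and the exponent is sharp for every filter. For $\alpha<1/2$, the worst-case error can diverge as $\delta\to0$. For diffusion data we find the exact limit: the optimizer drifts toward higher curvature, by an amount that no tuning of the adaptation changes. This drift can carry it into a log barrier in finite time. Exchanging the filter with the Hessian inverse removes the drift and gives error $O(\delta^\alpha)$ for every $\alpha\in(0,1]$.

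## I. INTRODUCTION

Continuous-time optimizers follow a moving minimizer by predicting how the data of the problem evolve [2], [3]. Kim and Hovakimyan [1] showed that a wrong prediction can be compensated online. Their $\mathcal L_1$-AO estimates the prediction error, multiplies it by the inverse Hessian, and passes the result through a low-pass filter. As in $\mathcal L_1$ adaptive control [4], faster adaptation gives a tighter tube.

Their guarantee uses two time derivatives of the data, but their algorithm uses none. It runs on any continuous stream, such as the position of a randomly moving target. We ask whether fast adaptation still recovers the ideal performance on such streams, and what it converges to otherwise.

**Statement of Contributions:** Let the cost be $\chi(x(t),v)$, with data $x$ and optimization variable $v$, and let $g$ be its gradient along the trajectory. With exact prediction, the baseline optimizer gives $\dot g=-Pg$. Let $T$ be the sampling period, $\omega$ the bandwidth, and $\delta:=T+1/\omega$. No relation between $T$ and $\omega$ is assumed.

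<u>*Performance*</u>: For $\alpha$-Hölder data with $\alpha>1/2$, the worst-case deviation from the ideal gradient has order $\delta^{2\alpha-1}$. Recovery fails for $\alpha\le1/2$ (Theorems 1 and 2). The result also improves the smooth case. The ultimate bound in [1] has order $(\omega^{-1}+\omega T)^{1/2}$, which is at best $T^{1/4}$. We obtain the sharp order $T+\omega^{-1}$ for data that are only Lipschitz.

<u>*Drift*</u>: For diffusion data, $\mathcal L_1$-AO converges as $\delta\to0$ to a process satisfying
$$d\bar g=-P\bar g\,dt+\tfrac12\nabla_{vvv}\chi:d[\bar v],$$
where $[\bar v]$ is the quadratic variation of the limiting trajectory (Theorem 3). The extra term does not depend on the filter, the predictor gain, the prediction model or $\omega T$.

<u>*Recovery*</u>: If the estimate is filtered before the Hessian is inverted, the deviation is bounded by a multiple of $\delta$ plus the modulus of continuity of the data at scale $\delta$ (Theorem 4). The change requires no additional information.

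**Related work:** The closest result is [1, Theorem 1], which allows more general baselines than the one treated here. Derivative estimation [5] and extrapolation [6] also dispense with an exact prediction model, and they rely on smoothness in time. Filters for stochastic TV optimization are designed in [7] and, for quadratic costs, in [8]. The $\mathcal L_1$ controller of [9] handles Brownian disturbances. Its input matrix depends on time only, whereas our drift comes from the dependence of the input matrix, here the Hessian, on $v$.

The role of the exponent $1/2$ in integration is due to Young [10]. Correction terms in approximations of stochastic equations are classical [11], [12], and they also arise from feedback delay [13]. A related third-derivative drift, toward lower curvature, occurs in gradient descent with label noise [14]. With a first-order filter and $T=0$, our reordered law reduces to proportional-integral feedback of the kind used in [15]. For that law, our contribution is the guarantee for rough data.

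**Notation:** Let $t_k:=kT$, let $\underline t$ be the last sampling instant not after $t$, and let $\Delta_kX:=X(t_k)-X(t_{k-1})$. The modulus of continuity is $\mathsf m_X(\ell):=\sup_{|t-s|\le\ell}\|X(t)-X(s)\|$. The positive constants $K$ and $\kappa$, and those implied by $O(\cdot)$ and $\asymp$, may change from line to line and do not depend on $T$ or $\omega$. We abbreviate $F(x(t),v(t))$ to $F(t)$.

## II. PRELIMINARIES

Let $x:[0,\infty)\to\mathbb R^m$ be continuous, and consider $\min_{v\in\mathbb R^n}\chi(x(t),v)$. Constraints enter through log barriers, as in [1], [2]. Write
$$G:=\nabla_v\chi,\qquad H:=\nabla_{vv}\chi,\qquad M:=H^{-1},\qquad g(t):=G(x(t),v(t)).$$
The prediction model $p(t,x,v)$ is a guess at the partial time derivative of the gradient. That derivative need not exist, and $p=0$ is allowed.

**Assumption 1.** The function $\chi$ is smooth on an open set $\mathcal D\ni(x(0),v(0))$ whose $v$-sections are convex, and $H\succeq m_fI$ with $m_f>0$. The model $p$ is continuous. On each compact subset of $\mathcal D$, it is bounded and Lipschitz in $(x,v)$, uniformly in $t$.

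### A. Baseline Optimizer

For a fixed symmetric $P\succ0$, the update is
$$\dot v=b+u,\qquad b:=-M(p+PG),\tag{1}$$
where $b$ is the prediction-correction law of [2] and $u$ is the adaptive term.

**Definition 1.** The *recovery error* is $\eta(t):=g(t)-e^{-Pt}g(0)$.

It vanishes when the prediction is exact and $u=0$.

### B. $\mathcal L_1$ Adaptive Optimization

Fix a diagonal Hurwitz matrix $A$. The gradient predictor and adaptation law of [1] are
$$\dot{\hat g}=A\tilde g+p+H\dot v+h,\qquad h(t)=\mu\,\tilde g(\underline t),\qquad \mu:=\big(A^{-1}(I-e^{AT})\big)^{-1}e^{AT},\tag{2}$$
with $\tilde g:=\hat g-g$ and $\tilde g(0)=0$.

The filter is $C_0(s/\omega)$, started at rest. Here $C_0$ is any fixed scalar, real rational, stable and strictly proper transfer function with $C_0(0)=1$; in [1], $C_0(s)=1/(s+1)$. Let $\phi$ be the impulse response of $C_0$, and let $\phi_\omega(t):=\omega\phi(\omega t)$. The $\mathcal L_1$-AO law is
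$$\hat\sigma(t)=M(\underline t)h(t),\qquad u=-\phi_\omega*\hat\sigma.\tag{3}$$

On each sampling interval, (1) is an ordinary differential equation with a continuous right-hand side that is locally Lipschitz in $v$. Hence $v$ is unique and $C^1$, and it exists until $(x,v)$ leaves every compact subset of $\mathcal D$.

**Problem Statement:** Find the classes of streams for which $\eta\to0$ as $\delta\to0$, the sharp rate of convergence, and the limit at the critical regularity.

## III. ADAPTATION TO ROUGH DATA

### A. Performance Analysis

**Assumption 2.** The stream takes values in a compact set $\mathcal X$. For some $\rho>\|g(0)\|$, the tube $\mathcal T:=\{(x,v)\in\mathcal D: x\in\mathcal X,\ \|G(x,v)\|\le\rho\}$ is compact.

The tube is compact for every $\rho$ in unconstrained problems, and in log-barrier problems with smooth convex constraints that are strictly feasible at each $x\in\mathcal X$. Indeed, let $(x_j,v_j)\in\mathcal T$ with $x_j\to x$. Comparison with a point strictly feasible at $x$ shows that $v_j$ is bounded and that $\chi(x_j,v_j)$ is bounded above. So every limit point lies in $\mathcal D$.

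**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\|x(t)-x(s)\|\le L|t-s|^\alpha$ with $\alpha\in(1/2,1]$. For all sufficiently small $\delta$, the solution of (1)–(3) exists for all time, and*
$$\sup_{t\ge0}\|\eta(t)\|\le K\delta^{2\alpha-1}.$$
*The constants depend on the stream only through $x(0)$, $\mathcal X$, $L$ and $\alpha$.*

*Proof.* See Appendix B. ∎

The exponent is sharp already in one dimension. Consider
$$\chi(x,v)=f(v)+xv,\qquad f''\ge m_f,\quad f'''>0,\quad f'(0)=0,\tag{4}$$
for instance $f(v)=v^2/2+e^v-v$, with $p=0$ and $v(0)=0$. Let $\mathcal E_\alpha$ be the supremum of $\sup_{t\le1}|\eta(t)|$ over all streams with $x(0)=0$ and $|x(t)-x(s)|\le|t-s|^\alpha$.

**Theorem 2.** *For every cost (4), and every $C_0$, $A$ and $P$, the law (3) satisfies*
$$\liminf_{\delta\to0}\ \delta^{1-2\alpha}\mathcal E_\alpha>0\quad\text{if }\tfrac12\le\alpha\le1,\qquad\quad \lim_{\delta\to0}\mathcal E_\alpha=\infty\quad\text{if }0<\alpha<\tfrac12 .$$

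*Proof.* See Appendix C. ∎

**Remark 1.** The divergence is produced by sinusoids whose amplitude tends to zero. On these streams, the error of the baseline alone tends to zero by Lemma 4. The failure is therefore caused by the adaptation.

### B. The Limit for Diffusion Data

Let $dx=\gamma_t\,dt+\Gamma_t\,dW$, where $W$ is a Brownian motion and $\gamma,\Gamma$ are bounded and progressively measurable. The initial conditions are deterministic. Put
$$Q:=\Gamma\Gamma^\top,\qquad B_i:=\partial_{x_i}G,\qquad \Sigma_i:=MB_i .$$
Define $\bar v$ by $\bar v(0)=v(0)$ and
$$\bar g=G(x,\bar v),\qquad \dot{\bar g}=-P\bar g+\frac12\sum_{i,j}Q_{ij}\,\nabla_{vvv}\chi\,[\Sigma_i,\Sigma_j],\tag{5}$$
with the coefficients evaluated at $(x,\bar v)$.

By Assumption 1, $(x,v)\mapsto(x,G)$ is a diffeomorphism onto an open set. Thus (5) is, path by path, a locally Lipschitz differential equation for $\bar g$, and it has a unique maximal solution.

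**Theorem 3.** *Let Assumption 1 hold. Fix $t_f<\infty$ and a compact set $\mathcal K\subset\mathcal D$ containing the initial point. Let $\tau$ be the smaller of $t_f$ and the exit time of $(x,\bar v)$ from $\mathcal K$. As $\delta\to0$, the solution of (1)–(3) exists on $[0,\tau]$ with probability tending to one. Moreover, for every $\alpha<1/2$,*
$$\delta^{-\alpha}\sup_{t\le\tau}\|v(t)-\bar v(t)\|\to0\quad\text{in probability.}$$

*Proof.* See Appendix D. ∎

**Remark 2.** The drift has a simple interpretation. Each correction is a Newton step of size $\sqrt T$, which leaves a residual of size $T$. The predictor accounts for $H\dot v$ exactly, so it never treats this residual as uncertainty, and $1/T$ residuals accumulate per unit time. The drift vanishes for costs that are quadratic in $v$.

### C. A Reordered Architecture and Optimality

Keep (1) and (2), and replace (3) by
$$u(t)=-M(t)\,(\phi_\omega*h)(t).\tag{6}$$
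The well-posedness argument of Section II applies unchanged.

**Theorem 4.** *Let Assumptions 1 and 2 hold. If $\delta+\mathsf m_x(\delta)$ is sufficiently small, the solution of (1), (2), (6) exists for all time, and*
$$\sup_{t\ge0}\|\eta(t)\|\le K\big(\delta+\mathsf m_x(\delta)\big).$$
*The constants depend on the stream only through $x(0)$ and $\mathcal X$. For the costs (4), this law has $\mathcal E_\alpha\asymp\delta^\alpha$ as $\delta\to0$, for every $\alpha\in(0,1]$.*

*Proof.* See Appendix E. ∎

To apply Theorem 4 on a finite horizon, freeze the stream afterward. For Brownian data, Lévy's modulus of continuity then gives an almost sure error $O(\sqrt{\delta\log(1/\delta)})$.

**Corollary 1.** *Let $\bar\eta$ be the bound in Theorem 1 or Theorem 4, let $r(t):=\|e^{-Pt}g(0)\|+\bar\eta$, and let $v^\star(t)$ be the minimizer. Then*
$$\|v(t)-v^\star(t)\|\le \frac{r(t)}{m_f},\qquad 0\le\chi(x(t),v(t))-\chi(x(t),v^\star(t))\le\frac{r(t)^2}{2m_f}.$$

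*Proof.* Combine $\|g(t)\|\le r(t)$ with strong convexity. ∎

## IV. EXAMPLES

In both examples $P=\beta I$.

### A. Example 1: A Fluctuating Constraint

Take
$$\chi=\tfrac12v^2-\tfrac1c\log(-v-x),\qquad x(t)=3\sin3t+\sqrt q\,W(t).$$
The case $c=1$, $q=0$ is Example 1 of [1]. With the slack $s:=-\bar v-x$, equation (5) reads
$$\dot{\bar g}=-\beta\bar g+\frac{q}{cs^3(1+cs^2)^2},\qquad \bar g=\frac1{cs}-s-x .$$

Let $q>0$ and $g(0)\ge0$, so that $\bar g\ge0$ throughout. Choose $\lambda>0$ with $c\lambda^2\ge1$ and $qc^2\lambda^2\ge\max(2\beta,4)$. While $x\ge\lambda$, we have $1/(cs)\ge\bar g+\lambda$ and $cs^2\le1$. Since $\bar g\le4(\bar g+\lambda)^3/(27\lambda^2)$, it follows that
$$\dot{\bar g}\ge\big(\tfrac14-\tfrac2{27}\big)qc^2(\bar g+\lambda)^3\ge\tfrac16qc^2(\bar g+\lambda)^3 .$$
This forces blow-up within time $3/(qc^2\lambda^2)<1$. Almost surely $x\ge\lambda$ on some unit interval, so $\bar g$ blows up in finite time almost surely.

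By Theorem 3, for every $\epsilon>0$ there is a horizon $t_f$ such that
$$\liminf_{\delta\to0}\ \Pr\Big(\sup_{t\le t_f}|g(t)|>\rho\Big)\ge1-\epsilon\qquad\text{for every }\rho .$$
Thus, for any $q>0$, no gradient tube survives fast adaptation under (3). Under (6), the recovery error tends to zero almost surely on every finite horizon.

### B. Example 2: A Randomly Moving Target

Let $\chi=f(v-x)$ and $Q=qI$. The offset $y:=\bar v-x$ obeys the deterministic equation
$$\nabla^2f(y)\,\dot y=-\beta\,\nabla\Big(f-\frac q{2\beta}\operatorname{tr}\nabla^2f\Big)(y).$$
The limit therefore descends a modified cost that rewards curvature.

For a barrier, take $f(y)=y-c^{-1}\log y$ on $(0,2/c)$, and start at the minimizer $y=1/c$. Then
$$\tfrac12\tfrac{d}{dt}y^2=\beta y^2(1-cy)-q .$$
The first term on the right has maximum $4\beta/(27c^2)$, attained at $y=2/(3c)$. Hence the limit stays strictly feasible if and only if
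$$27\,q\,c^2\le4\beta .$$
Otherwise it reaches the boundary in finite time. The baseline gain must therefore grow quadratically with the barrier parameter, even at infinite adaptation speed.

## V. CONCLUSIONS

Fast adaptation in $\mathcal L_1$-AO recovers the ideal performance uniformly over Hölder streams exactly when their exponent exceeds $1/2$. For diffusion data, it leaves an explicit drift that no choice of filter removes. Filtering before inverting the Hessian restores recovery for all uniformly continuous streams. We have not optimized the constants, and we have not treated baselines other than (1).

## APPENDIX

### A. Lemmas for Theorems 1–4

Let $\delta\le1$, and suppose the solution exists on $[0,\tau]$. Since the prediction error need not exist as a function, we work with its integral $U$. Define
$$U(t):=g(t)-g(0)-\int_0^t(p+H\dot v),\qquad Y(t):=\int_0^th,$$
$$S(t):=\int_0^t\hat\sigma,\qquad R(t):=U(t)+\int_0^tHu .$$
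These signals are extended by zero to negative times, and their moduli are taken on $(-\infty,\tau]$. We often use $\mathsf m_X(r\ell)\le(1+r)\mathsf m_X(\ell)$.

**Lemma 1.** *For $k\ge1$, let $h_k:=h(t_k)$ and $o_k:=\max_{t_{k-1}\le s\le t_k}\|U(s)-U(t_{k-1})\|$. Then*
$$h_k=-\mu\int_{t_{k-1}}^{t_k}e^{A(t_k-s)}\,dU(s)=\frac{\Delta_kU}{T}+O(o_k).\tag{7}$$
*Consequently, $\|h\|\le K\mathsf m_U(T)/T$ and $\mathsf m_{Y-U}(1)\le K\mathsf m_U(T)$.*

*Proof.* By (2), $d\tilde g=(A\tilde g+h)\,dt-dU$. Apply variation of constants on $[t_{k-1},t_k]$. The contributions of $\tilde g(t_{k-1})$ and $h_{k-1}$ cancel, because $\int_0^Te^{As}ds\,\mu=-e^{AT}$. This gives the first equality.

Integration by parts shows that the integral in (7) is $\Delta_kU+O(To_k)$. Since $\mu=-I/T+O(1)$, the second equality follows.

Finally, $h_0=0$. So for $t\in[t_k,t_{k+1})$, $Y(t)$ is a convex combination of $U(t_{k-1})$ and $U(t_k)$, plus the integral over $[0,t]$ of a function bounded by $K\mathsf m_U(T)$. The convex combination is within $2\mathsf m_U(T)$ of $U(t)$. ∎

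**Lemma 2.** *If $(x,v)\in\mathcal T$ on $[s,t]$ and $\mathsf m_x(t-s)$ is sufficiently small, then*
$$\|U(t)-U(s)\|\le K(t-s)+K\mathsf m_x(t-s)\Big(1+\int_s^t\|\dot v\|\Big).$$

*Proof.* The points $(x(s),v(r))$, $r\in[s,t]$, lie in a fixed compact neighborhood of $\mathcal T$ in $\mathcal D$, on which $G$ and $H$ are Lipschitz. The chain rule for $r\mapsto G(x(s),v(r))$ gives
$$U(t)-U(s)=G(x(t),v(t))-G(x(s),v(t))+\int_s^t\big[H(x(s),v(r))-H(r)\big]\dot v(r)\,dr-\int_s^tp .$$
Bounding each term proves the claim. ∎

**Lemma 3.** *Let $X$ be continuous and zero for $t\le0$. Then $\|X-\phi_\omega*X\|\le K\mathsf m_X(1/\omega)$. If $X$ is also piecewise $C^1$, then*
$$\|\phi_\omega*\dot X\|\le K\min\{\omega\,\mathsf m_X(1/\omega),\ \sup\|\dot X\|\}.$$

*Proof.* Put $D(r):=X(t)-X(t-r/\omega)$. At time $t$, the two signals equal $\int_0^\infty\phi D\,dr$ and $-\omega\int_0^\infty\phi'D\,dr$. Both $\phi$ and $\phi'$ decay exponentially, and $\|D(r)\|\le(1+r)\mathsf m_X(1/\omega)$. The bound by $\sup\|\dot X\|$ holds because $\phi$ is integrable. ∎

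**Lemma 4.** *We have $R(t)=\eta(t)+P\int_0^t\eta$ and $\|\eta\|\le K\mathsf m_R(1)$.*

*Proof.* The identity follows from $p+Hb=-Pg$. Solving it gives
$$\eta(t)=\int_0^\infty Pe^{-Pr}\big(R(t)-R(t-r)\big)\,dr,$$
which implies the bound. ∎

We also use Young's inequality [10]. Suppose $F$ and $X$ are Hölder on $[s,t]$, with exponents $\alpha_1,\alpha_2$ and constants $L_1,L_2$, and $\alpha_1+\alpha_2>1$. Then
$$\Big\|\int_s^tF\,dX-F(s)\big(X(t)-X(s)\big)\Big\|\le K_{\alpha_1+\alpha_2}L_1L_2(t-s)^{\alpha_1+\alpha_2}.\tag{8}$$

### B. Proof of Theorem 1

Suppose that
$$\|g\|\le\rho\quad\text{and}\quad\|u\|\le\delta^{-1/2}\qquad\text{on }[0,\tau].\tag{9}$$
Call $X$ *$\alpha'$-regular* if $\|X(t)-X(s)\|\le K|t-s|^{\alpha'}$ for all $s,t\in[0,\tau]$ with $|t-s|\le\delta$. All constants below are independent of $\tau$.

*Step 1: the adaptive term.* By (9), $v$ is $\frac12$-regular, and hence so is $M$. By Lemma 2, $U$ is $\alpha$-regular. Lemma 1 then gives $\|h\|,\|\hat\sigma\|\le KT^{\alpha-1}$. It also shows that $Y$ is $\alpha$-regular: use the bound on $h$ when $|t-s|\le T$, and the bound on $Y-U$ otherwise.

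Now write
$$S(t)-S(s)=\int_s^tM\,dY+\int_s^t\big(M(\underline r)-M(r)\big)h(r)\,dr .$$
For $t-s\le\delta$, the first term is $O((t-s)^\alpha)$ by (8), and the second is $O((t-s)T^{\alpha-1/2})$. So $S$ is $\alpha$-regular.

Let $z:=S-\phi_\omega*S$, so that $\dot z=\hat\sigma+u$. Lemma 3 gives
$$\|z\|\le K\delta^\alpha,\qquad \|u\|\le K\min\{\omega^{1-\alpha},T^{\alpha-1}\}\le K\delta^{\alpha-1}.\tag{10}$$
It follows that $v$, $H$ and $z$ are $\alpha$-regular.

*Step 2: the error.* Since $h(r)=H(\underline r)\hat\sigma(r)$,
$$R(t)=(U-Y)(t)+\int_0^t\big(H(\underline r)-H(r)\big)\hat\sigma(r)\,dr+\int_0^tH\,dz .$$
Over an interval of length at most one, the first two terms change by $O(T^\alpha)$ and $O(T^{2\alpha-1})$.

For the third term, divide the interval by points $s_j$ into at most $1+1/\delta$ pieces of length at most $\delta$. By (8), its increment is
$$\sum_jH(s_j)\big(z(s_{j+1})-z(s_j)\big)+O(\delta^{2\alpha-1}).$$
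Summation by parts and (10) bound the sum by $K(\delta^\alpha+\delta^{2\alpha-1})$. Lemma 4 now gives $\|\eta\|\le K\delta^{2\alpha-1}$.

For small $\delta$, this bound and (10) make both inequalities in (9) strict. They are also strict at $t=0$. By continuity and the compactness of $\mathcal T$, the solution exists and satisfies (9) for all time. ∎

### C. Proof of Theorem 2

For the costs (4), $U=x$ and $\eta=g$. Write $E:=\sup_{t\le1}|g(t)|$. If $E\le\rho$, then $v$ stays in a compact interval depending only on $f$ and $\rho$.

*Step 1: a ramp.* Take $x(t)=\delta^{\alpha-1}\min(t,\delta)$. Then $|h|\le K\delta^{\alpha-1}$, and $h=0$ on $[0,T)$. For $\epsilon\in(0,1)$ and $t\le\epsilon\delta$, both (3) and (6) give
$$|u(t)|\le K\omega(t-T)_+\delta^{\alpha-1}\le K\epsilon\delta^{\alpha-1}.$$
If $E\le1$, Lemma 4 yields $(1+P)E\ge R(\epsilon\delta)\ge(1-K\epsilon)\epsilon\delta^\alpha$. Fixing a small $\epsilon$, we obtain
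$$\mathcal E_\alpha\ge\kappa\delta^\alpha\quad\text{for both laws.}\tag{11}$$
This settles $\alpha=1$.

Now let $\alpha<1$. It suffices to show that every sequence of parameters with $\delta\to0$ has a subsequence along which, for each $\rho>0$, eventually
$$\mathcal E_\alpha\ge\min\{\rho,\ \kappa_\rho\delta^{2\alpha-1}\}.\tag{12}$$
Pass to a subsequence on which $\lambda:=\omega T$ converges to some $\lambda_0\in[0,\infty]$.

*Step 2: the frequency.* Let $\Lambda(y):=(1-|y|)_+$, and define
$$w_j:=\int_0^\infty\phi(r)\Lambda(r/\lambda-j)\,dr,\qquad \hat w(\theta):=\sum_{j\ge0}w_je^{-\mathrm ij\theta},$$
$$J(\lambda,\theta):=\operatorname{Re}\big[\hat w(\theta)(e^{-\mathrm i\theta}-1)\big]=\sum_{j\ge0}(w_{j-1}-w_j)\cos j\theta ,$$
where $w_{-1}=0$. The weights are absolutely summable, with sum one. Also, $\hat w(\theta)$ is the integral against $\phi(r)$ of the piecewise linear interpolant of $j\mapsto e^{-\mathrm ij\theta}$, evaluated at $r/\lambda$. By dominated convergence, $J$ is continuous on $(0,\infty]\times[0,\pi]$.

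- Suppose $\lambda_0>0$. The cosine series $J(\lambda_0,\cdot)$ is not identically zero, since otherwise every $w_j$ would vanish. Fix $\theta\in(0,\pi)$ and an integer $N\ge1$ with $N\theta\in2\pi\mathbb Z$ and $J(\lambda_0,\theta)\ne0$.
- Suppose $\lambda_0=0$. Choose $\nu_0>0$ with $\operatorname{Im}C_0(\mathrm i\nu_0)\ne0$. Such a value exists, since otherwise $C_0(s)=C_0(-s)$, which is impossible for a nonzero, stable and strictly proper function. Put $N:=\lceil2\pi/(\nu_0\lambda)\rceil$ and $\theta:=2\pi/N$. Then $\hat w(\theta)\to C_0(\mathrm i\nu_0)$, so $NJ\to2\pi\operatorname{Im}C_0(\mathrm i\nu_0)$.

In both cases, eventually
$$NT\asymp\delta,\qquad \nu:=\theta/T\asymp1/\delta,\qquad N|J|\ge\kappa .$$
Take $x(t):=a\sin\nu t$ with $a:=\nu^{-\alpha}/2\asymp\delta^\alpha$. This stream is admissible, and $\delta=o(a)$. Assume $E\le\rho$, since otherwise (12) holds. Constants may now depend on $\rho$.

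*Step 3: the motion over one period.* By (7), each $h_k$ with $k\ge1$ is the same linear functional of $x$ on the preceding interval. Hence
$$Th_k=\operatorname{Re}\big[a'(e^{\mathrm i\theta}-1)e^{\mathrm ik\theta}\big]$$
for some complex $a'$. The estimate in (7), applied to $ae^{\mathrm i\nu t}$, gives $|a'|=a(1+O(T))$.

Let $Y^*$ be the piecewise linear function on $\mathbb R$ with $Y^*(t_k)=\operatorname{Re}(a'e^{\mathrm ik\theta})$, and put $Z(t):=\int_0^\infty\phi_\omega(r)Y^*(t-r)\,dr$. Then $h=\dot Y^*$ after time $T$, and
$$|Z|\le Ka,\qquad Z(t_k)=\operatorname{Re}\big[a'\hat w(\theta)e^{\mathrm ik\theta}\big].$$

The signals $h$, $\dot Y^*$ and $\dot v$ are all $O(a/\delta)$. The decay of $\phi$ therefore gives $\phi_\omega*h=\dot Z+O(1)$ on $[1/2,1]$. Since $|M(\underline{t-r})-M(t)|\le K(a/\delta)(r+T)$, equation (3) yields
$$\dot v=-M\dot Z+O(1+a^2/\delta)\qquad\text{on }[1/2,1].$$

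Consider a period $[t_k,t_{k+N}]\subset[1/2,1]$. On it, $v$ and $M$ vary by $O(a)$, so
$$v(t)-v(t_k)=-M(t_k)\big(Z(t)-Z(t_k)\big)+O(\delta+a^2).$$
Taylor expansion of $M=1/f''$ gives
$$M(t)-M(t_k)=\psi_k\big(Z(t)-Z(t_k)\big)+O(\delta+a^2),\qquad \psi_k:=\frac{f'''(v(t_k))}{f''(v(t_k))^3}\ge\kappa .$$

*Step 4: accumulation.* Over a period, $\sum_jTh_j=0$ and $\sum_jT|h_j|\le Ka$. Also $\sum_je^{2\mathrm ij\theta}=0$. Therefore
$$S(t_{k+N})-S(t_k)=\sum_{j=k}^{k+N-1}M(t_j)\,Th_j=\tfrac12\psi_k|a'|^2NJ+O(a\delta+a^3).$$
The remainder is $o(a^2)$, so all these increments have the same sign and magnitude at least $\kappa a^2$. There are at least $\kappa/\delta$ consecutive periods in $[1/2,1]$. Hence $\max_{t\le1}|S(t)|\ge\kappa a^2/\delta$.

On the other hand, $S=z-v+\int_0^tb$, where $z=S-\phi_\omega*S$. Here $|b|\le PE/m_f$ and $|v|\le(E+a)/m_f$, and $|z|\le Ka$ by Lemma 3. Thus $K(E+a)\ge\kappa a^2/\delta$. Since $a=o(a^2/\delta)$, this proves (12). ∎

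### D. Proof of Theorem 3

*Step 1: localization.* Write $G_{ij}:=\partial_{x_i}\partial_{x_j}G$. Since $v$ is adapted and $C^1$, Itô's formula gives
$$dU=\sum_iB_i\,dx_i+\Big(\frac12\sum_{i,j}Q_{ij}G_{ij}-p\Big)dt.\tag{13}$$
The equation $\dot v=b+u$, together with (3), (7) and (13), is a closed system with coefficients $b,M,B_i,G_{ij},p$.

Multiply each coefficient by a smooth cutoff that is compactly supported in $\mathcal D$ and equals one on a neighborhood $\mathcal K'$ of $\mathcal K$. By induction over the sampling intervals, the modified system has a unique global solution. It agrees with the algorithm until $(x,v)$ leaves $\mathcal K'$.

We work with the modified system on $[0,t_f+1]$, and write $M_i:=\partial_{x_i}M$. The symbol $O_*(\epsilon)$ denotes a random quantity whose $L^r$ norm is at most $K_r\epsilon$ for every finite $r$.

*Step 2: one sample.* The Itô process $U$ has bounded coefficients, so $o_k=O_*(\sqrt T)$. By (7) and Minkowski's inequality, $u(t)=O_*(T^{-1/2})$. Thus $x$ and $v$ change by $O_*(\sqrt T)$ over a sampling interval.

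The restriction of $u$ to $[t_{k-1},t_k]$ is known at time $t_{k-1}$. So is
$$\tilde M_k:=M\Big(x(t_{k-1}),\ v(t_{k-1})+\int_{t_{k-1}}^{t_k}u\Big).$$
Its second argument is within $KT$ of $v(t_k)$. Taylor's theorem gives
$$M(t_k)=\tilde M_k+\sum_iM_i(t_{k-1})\Delta_kx_i+O_*(T).$$
By (7),
$$T\hat\sigma(t_k)=\tilde M_k\Delta_kU+\sum_iM_i(t_{k-1})\,\Delta_kx_i\,\Delta_kU+O_*(T^{3/2}).\tag{14}$$

With all integrals taken over $[t_{k-1},t_k]$, we have
$$\tilde M_k\Delta_kU=\int M\,dU+\int(\tilde M_k-M)\,dU,$$
$$\Delta_kx_i\,\Delta_kU=\int\sum_jQ_{ij}B_j\,dt+\int\big(x_i-x_i(t_{k-1})\big)dU+\int\big(U-U(t_{k-1})\big)dx_i .$$
In each line, every integral after the first has an adapted integrand of size $O_*(\sqrt T)$. Such an integral is a martingale difference of size $O_*(T)$ plus a term $O_*(T^{3/2})$. Replacing $M_i(t_{k-1})$ by $M_i(t)$ inside the $dt$-integral also costs $O_*(T^{3/2})$.

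Define, along $(x,v)$,
$$S^*(t):=\int_0^tM\,dU+\int_0^t\sum_{i,j}Q_{ij}M_iB_j\,ds .$$
Then (14) becomes
$$T\hat\sigma(t_k)=\Delta_kS^*+\xi_k+O_*(T^{3/2}),$$
where the $\xi_k=O_*(T)$ are martingale differences.

*Step 3: removing the filter.* Sum over the $O(1/T)$ samples. Doob's inequality shows that $\max_k\|S(t_{k+1})-S^*(t_k)\|$ is $O(\sqrt T)$ in $L^2$.

Fix $\alpha'\in(0,1/2)$ with $\alpha'>\alpha$. The Itô process $S^*$ has coefficients bounded independently of $T$ and $\omega$. By Kolmogorov's criterion, its $\alpha'$-Hölder constant is bounded in $L^2$. Since $S$ is affine between samples, $\sup_{t\le t_f}\|S-S^*\|$ is $O(T^{\alpha'})$ in $L^2$. Applying Lemma 3 to $S^*$, and using $\int_0^tu=-\phi_\omega*S$, we obtain
$$v(t)=v(0)+\int_0^tb-S^*(t)+\zeta(t),\qquad \mathbb E\sup_{t\le t_f}\|\zeta(t)\|^2\le K\delta^{2\alpha'}.$$

By (13), this says that $v$ solves the following equation up to the residual $\zeta$:
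$$dV=\Big[b+Mp-\sum_{i,j}Q_{ij}\big(\tfrac12MG_{ij}+M_iB_j\big)\Big]dt-\sum_iMB_i\,dx_i,\qquad V(0)=v(0).\tag{15}$$
The coefficients are evaluated at $(x,V)$, and they are bounded and uniformly Lipschitz in $V$. Let $V$ be the exact solution, and put $D(t):=\mathbb E\sup_{s\le t}\|v-V\|^2$. Doob's inequality and the Itô isometry give $D(t)\le K\delta^{2\alpha'}+K\int_0^tD$. By Gronwall's lemma,
$$D(t_f)\le K\delta^{2\alpha'}.\tag{16}$$

*Step 4: identifying the limit.* Until $(x,V)$ leaves $\mathcal K'$, the cutoffs equal one. With $H_i:=\partial_{x_i}H$, Itô's formula gives
$$dG(x,V)=\sum_iB_i\,dx_i+H\,dV+\sum_{i,j}Q_{ij}\Big(\tfrac12G_{ij}-H_i\Sigma_j+\tfrac12\nabla_{vvv}\chi[\Sigma_i,\Sigma_j]\Big)dt .$$
Substitute (15). The $dx_i$ terms cancel, and so do the $G_{ij}$ terms. The mixed terms cancel because $-HM_iB_j=H_i\Sigma_j$. Finally, $Hb+p=-PG$. What remains is (5), so $V=\bar v$ on $[0,\tau]$.

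By (16), with probability tending to one the modified trajectory stays in $\mathcal K'$ on $[0,\tau]$. There it coincides with the algorithm. The stated convergence follows from (16) and $\alpha'>\alpha$. ∎

### E. Proof of Theorem 4

Put $\epsilon:=\delta+\mathsf m_x(\delta)$, and suppose $\|g\|\le\rho$ on a finite interval $[0,\tau]$. Lemmas 1 and 3 give
$$\mathsf m_Y(\delta)\le K\mathsf m_U(\delta),\qquad \|u\|\le K\min\{\omega,1/T\}\,\mathsf m_U(\delta)\le K\mathsf m_U(\delta)/\delta .$$
Lemma 2 then gives $\mathsf m_U(\delta)\le K\epsilon\,(1+\mathsf m_U(\delta))$. The modulus is finite, so $\mathsf m_U(\delta)\le K\epsilon$ when $\epsilon$ is small.

Under (6), $Hu=-\phi_\omega*h$ holds exactly. Therefore
$$R=(U-Y)+(Y-\phi_\omega*Y).$$
Lemmas 1 and 3 give $\mathsf m_R(1)\le K\epsilon$, and Lemma 4 gives $\|\eta\|\le K\epsilon$, with $K$ independent of $\tau$. For small $\epsilon$ this implies $\|g\|<\rho$, so the solution and the bound extend to all time. The lower bound on $\mathcal E_\alpha$ is (11). ∎
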